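\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}

\def\Rset{\mathbb{R}}
\def\Hset{\mathbb{H}}
\def\Zset{\mathbb{Z}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\h}{\widehat}
\renewcommand{\u}{\mat{u}}
\renewcommand{\v}{\mat{v}}
\newcommand{\e}{\mat{e}}
\newcommand{\g}{\mat{g}}
\newcommand{\p}{\mat{p}}
\newcommand{\w}{\mat{w}}
\newcommand{\x}{\mat{x}}
\newcommand{\z}{\mat{z}}
\newcommand{\eps}{\epsilon}

\title{Perceptron Consistency and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how heavy the tails of the instances can be for the
Perceptron algorithm, with the standard on-line-to-batch selection rule,
to converge to the best zero-one error of a linear separator. The
critical moment is the first in finite dimension or for separable data,
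and the second in infinite dimension, where we give a necessary and
sufficient condition on the tail.
\end{abstract}

\section{Introduction}

The Perceptron algorithm \citep{Rosenblatt58} maintains a weight vector
and adds to it each signed example that it gets wrong. We run it on
examples $(\x_t, y_t)$ drawn i.i.d.\ from a distribution $D$ over
$\Hset \times \{-1, +1\}$, where $\Hset$ is $\Rset^N$ or, for
$N = \infty$, the space $\ell_2$. Writing $\z_t = y_t \x_t$, the algorithm
is
\begin{equation*}
\w_1 = \mat{0}, \qquad
\w_{t+1} =
\begin{cases}
\w_t + \z_t & \text{if } \w_t \cdot \z_t \leq 0,\\
\w_t & \text{otherwise.}
\end{cases}
\end{equation*}
A score of zero thus counts as a mistake, and only the law of $\z = y\x$
matters. We denote by $I$ the set of update rounds among the first $T$,
by $M_T$ its size, by $R(\w) = \Pr[\w \cdot \z \leq 0]$ the error of
$\w$, and by $R^*$ the infimum of $R$ over $\Hset$.

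The main mistake bounds of \citet{MohriRostamizadeh13} do not require the
instances to lie in a ball. The usual radius is replaced by the trace
$\sum_{t \in I} \|\x_t\|^2$, so the resulting guarantees for the
\emph{penalized risk minimizing} iterate also apply to unbounded data.
This raises a question: how large can the instances be before that
hypothesis stops learning? We take learning in its strongest sense and say
that the Perceptron is \emph{consistent} for $D$ if
\begin{equation*}
\inf_{t \geq 1} R(\w_t) = R^* \quad \text{almost surely.}
\end{equation*}
Section~\ref{sec:gen} shows that this holds exactly when the error of the
penalized risk minimizing iterate converges to $R^*$ almost surely.

This paper answers the question with the following table of critical
moments.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & $2 \leq N < \infty$ & $N = \infty$\\
\hline
separable $D$ & 1 & 1\\
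arbitrary $D$ & 1 & 2\\
\hline
\end{tabular}
\end{center}
An entry $p$ means that $\E \|\x\|^p < \infty$ implies consistency, and
that consistency fails for some $D$ whose moments of order less than $p$
are all finite. For arbitrary distributions in infinite dimension, the
setting of the kernel Perceptron, we characterize the admissible tails
exactly (Theorem~\ref{th:infinite}).

The earlier guarantees that we know of for the Perceptron under general
non-separable distributions compare its error with a surrogate loss
\citep{FreundSchapire99,MohriRostamizadeh13,Orabona19}, and optimizing a
convex surrogate can leave the error far above $R^*$ \citep{BenDavid12}.
Convergence to $R^*$ is classical when $D$ has finite support
\citep{Gallant90,Muselli97}, in which case tails play no role.

\section{Separable case}

We call $D$ \emph{separable} if some $\u$ satisfies $\u \cdot \z > 0$
almost surely. \citet{Novikoff62} proved that the Perceptron makes
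finitely many updates when there is a positive margin and the instances
are bounded. Without boundedness, the basic tool is the following
identity, which appears in the proof of Lemma~1 of
\citet{MohriRostamizadeh13}. That lemma discards the second term on the
left, which we will need in Section~\ref{sec:nonsep}.

\begin{lemma}
\label{lemma:trace}
For any sequence of examples,
\begin{equation*}
\|\w_{T+1}\|^2 + 2 \sum_{t \in I} |\w_t \cdot \z_t|
= \sum_{t \in I} \|\x_t\|^2 \,.
\end{equation*}
\end{lemma}
\begin{proof}
An update at round $t$ changes the squared norm of the weight vector by
$\|\x_t\|^2 + 2\,\w_t \cdot \z_t$, and $\w_t \cdot \z_t \leq 0$. Summing
over $I$ gives the identity. \qed
\end{proof}

Call a Borel set $A \subseteq \Hset$ \emph{negligible} if the expected
number of rounds $t \in I$ with $\z_t \in A$ is $o(T)$.

\begin{lemma}
\label{lemma:negligible}
Assume that $\E \|\x\| < \infty$, and let $L$ be a closed subspace whose
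complement is negligible. Then
\begin{equation}
\label{eq:outside}
\E \Big[ \sum_{t \in I,\, \z_t \notin L} \|\z_t\| \Big] = o(T) \,.
\end{equation}
If, in addition, a unit vector $\u$ satisfies
$\Pr[\z \in L,\ \u \cdot \z < 0] = 0$, then the set
$\{\z \in L \colon \u \cdot \z \neq 0\}$ is negligible.
\end{lemma}
\begin{proof}
Let $m(r) = \E[\|\z\| 1_{\|\z\| > r}]$, which tends to $0$ as
$r \to \infty$. For each fixed $r$, the left-hand side of
\eqref{eq:outside} is at most $r \cdot o(T) + T m(r)$, which proves
\eqref{eq:outside}. Similarly, by Lemma~\ref{lemma:trace},
\begin{equation}
\label{eq:sublinear}
\E \|\w_{T+1}\| \leq \E \sqrt{\sum_{t \in I} \|\x_t\|^2}
\leq r \sqrt{T} + T m(r)
\end{equation}
for every $r$, so both expectations are $o(T)$. For $\rho > 0$ we have,
almost surely,
\begin{align*}
\rho \, \big| \{t \in I \colon \z_t \in L,\ \u \cdot \z_t \geq \rho\} \big|
& \leq \sum_{t \in I,\, \z_t \in L} \u \cdot \z_t\\
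& \leq \|\w_{T+1}\| + \sum_{t \in I,\, \z_t \notin L} \|\z_t\| \,.
\end{align*}
The expected number of updates on
$\{\z \in L \colon \u \cdot \z \neq 0\}$ is therefore at most
$o(T) + T \Pr[0 < \u \cdot \z < \rho]$. Letting $\rho \to 0$ completes
the proof. \qed
\end{proof}

The positive result for separable data is a routine consequence.

\begin{theorem}
\label{th:separable}
Let $N \leq \infty$. If $D$ is separable and $\E \|\x\| < \infty$, then
$\E[M_T] = o(T)$ and the Perceptron is consistent for $D$.
\end{theorem}
\begin{proof}
Lemma~\ref{lemma:negligible} with $L = \Hset$ gives $\E[M_T] = o(T)$.
Consistency follows from
$\E[\inf_t R(\w_t)] \leq \frac{1}{T} \sum_{t=1}^T \E[R(\w_t)] = \E[M_T]/T$.
\qed
\end{proof}

No lower moment suffices, even in the plane and with a margin. In the next
example, rare long instances throw the weight vector from one side of the
separating direction to the other, each arriving before the shorter ones
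have undone the effect of its predecessor.

\begin{theorem}
\label{th:plane}
There is a distribution over $\Rset^2 \times \{-1, +1\}$, separable with
margin $1/4$ and with $\E \|\x\|^p < \infty$ for all $0 < p < 1$, such
that, with probability at least $1/2$, $R(\w_t) \geq 1/5$ for all
$t \geq 1$.
\end{theorem}
\begin{proof}
Let $r_k = 2^{k^2}$ and $\kappa_k = \frac14 + 2^{-k}$, and let
$k_0 \geq 6$ be a large integer. The support of $\z$ consists of the
points
\begin{equation*}
\g_\pm = \big(\pm 1, \tfrac14\big), \qquad
\p_k = r_k \big( (-1)^k, \kappa_k \big) \quad (k \geq k_0).
\end{equation*}
Each of $\g_\pm$ has mass $1/5$, the point $\p_k$ has mass $k/r_{k-2}$ for
$k > k_0$, and $\p_{k_0}$ has the remaining mass. The vector $(0, 1)$
achieves margin $1/4$. The moments of order $p < 1$ are finite because
$\sum_k k\, 2^{p k^2 - (k-2)^2} < \infty$.

Let $T_k$ be the first round at which $\p_k$ is drawn. Consider the event
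that $T_{k_0} = 1$ and $r_{k-3} < T_k \leq r_{k-2}$ for all $k > k_0$. Its
complement has probability at most
\begin{equation*}
\frac25 + \sum_{k > k_0}
\Big( \frac{k}{r_{k-2}} + \frac{k\, r_{k-3}}{r_{k-2}} + e^{-k} \Big),
\end{equation*}
which is less than $1/2$ for $k_0$ large. We work on this event, on which
the times $T_k$ are increasing. For $\w = (a, b)$, define
\begin{equation*}
\phi_k(\w) = (-1)^k a - \kappa_{k+1} b = - \w \cdot \p_{k+1} / r_{k+1} \,.
\end{equation*}
We prove by induction that, for $T_k < t \leq T_{k+1}$, the vector
$\w_t = (a, b)$ satisfies
\begin{equation}
\label{eq:invariant}
b \geq r_k/4, \qquad |a| + b \leq 2 r_k, \qquad \phi_k(\w_t) > 0 \,.
\end{equation}

At round $T_k$, the weight vector either is zero or satisfies
\eqref{eq:invariant} for $k - 1$. In both cases $\p_k$ causes an update.
After it, $b \geq r_k/4$, $|a| + b \leq 2 r_{k-1} + \frac32 r_k \leq 2r_k$,
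and $\phi_k \geq \frac34 r_k - 2 r_{k-1} > 2 r_{k-1}$.

Now consider a round strictly between $T_k$ and $T_{k+1}$, up to which
\eqref{eq:invariant} has held. Since $(-1)^k a > 0$ and $b > 0$, an update
can only be made on a point whose first coordinate has sign $(-1)^{k+1}$.
This point is one of $\g_\pm$ or some $\p_j$ with $j \leq k - 1$. An update
on such a $\p_j$ requires $(-1)^k a \geq \kappa_j b$, so that, before it,
\begin{equation*}
\phi_k \geq (\kappa_{k-1} - \kappa_{k+1})\, b \geq 2^{-k-2} r_k
= 2^{k-3} r_{k-1} \geq 8 r_{k-1} \,.
\end{equation*}
It lowers $\phi_k$ by at most $2 r_{k-1}$ and hence leaves
$\phi_k > 2 r_{k-1}$. An update on $\g_\pm$ lowers $\phi_k$ by at most $2$,
and there are fewer than $T_{k+1} \leq r_{k-1}$ such updates. Thus,
$\phi_k$ remains positive. In particular, $a$ keeps its sign, so the update
decreases $|a|$ by more than it increases $b$. The other two inequalities
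are therefore preserved too, which proves \eqref{eq:invariant}.

Finally, $\phi_k(\w_t) > 0$ implies $|a| > b/4$, so that $\w_t$
misclassifies one of $\g_\pm$. Since also $R(\w_1) = 1$, the theorem
follows. \qed
\end{proof}

The plane embeds in every space of higher dimension, so
Theorem~\ref{th:plane} gives the lower bound for the three entries of the
table that are equal to one.

\section{Non-separable case}
\label{sec:nonsep}

The pocket convergence theorem \citep{Gallant90,Muselli97} rests on the
idea that a lucky run of examples leads the Perceptron to an optimal
vector. On a finite set the weights stay bounded \citep{BlockLevin70},
which bounds the length of the run needed. We borrow this idea. For a
general distribution, however, the weights need not stay bounded, and we
control the length of the run through the \emph{depth} of the mistakes
instead. For $d > 0$, let
\begin{equation*}
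M_T(d) = \big| \{ t \leq T \colon \w_t \cdot \z_t < -d \} \big| \,.
\end{equation*}
The next lemma reduces consistency to a bound on these deep mistakes.

\begin{lemma}
\label{lemma:deep}
For any $D$ and any $\eps \in (0, 1)$, there is a constant $C > 0$ such
that, for all $d \geq 1$ and $T \geq 1$,
\begin{equation*}
\Pr \Big[ \inf_{t \geq 1} R(\w_t) > R^* + 3\eps \Big]
\leq \frac{e^{C d}}{T} + \frac{\E[M_T(d)]}{\eps T} \,.
\end{equation*}
\end{lemma}
\begin{proof}
Choose a unit vector $\u$ with $R(\u) < R^* + \eps$. Then choose
$\rho, r > 0$ such that
$G = \{\z \colon \u \cdot \z \geq \rho,\ \|\z\| \leq r\}$ satisfies
$\Pr[\z \notin G] < R^* + \eps$. Let $\tau \leq \infty$ be the first $t$
with $R(\w_t) \leq R^* + 3\eps$, and let
$k = \lfloor (2d + r^2)/\rho^2 \rfloor + 1$. Call $\w$ \emph{shallow} if
$\Pr[\w \cdot \z < -d] \leq \eps$.

Condition on $\z_1, \ldots, \z_{t-1}$ and suppose that $\w_t$ is shallow.
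The complement of $G' = \{\z \in G \colon \w_t \cdot \z \geq -d\}$ has
probability at most $R^* + 2\eps$. Any vector with error above
$R^* + 3\eps$ thus misclassifies a subset of $G'$ of probability at least
$\eps$. Call a round $i \geq t$ \emph{favorable} if $\tau \leq i$, or if
$\z_i \in G'$ and $\z_i$ causes an update. Given the past, each round is
favorable with probability at least $\eps$. Hence, rounds
$t, \ldots, t + k - 1$ are all favorable with probability at least
$\eps^k$.

When this happens, $\tau < t + k$. Otherwise, each of these rounds would be
an update on a point of $G'$ and would satisfy
$(\w_i - \w_t) \cdot \z_i \leq d$. Novikoff's argument, applied to
$\w_i - \w_t$, would then give
\begin{equation*}
k^2 \rho^2 \leq \big( \u \cdot (\w_{t+k} - \w_t) \big)^2
\leq \|\w_{t+k} - \w_t\|^2 \leq k (2d + r^2),
\end{equation*}
contradicting the choice of $k$.

The event $\{\tau > t\}$ is determined by $\z_1, \ldots, \z_{t-1}$, so we
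have shown that
\begin{equation*}
\Pr[\tau > t,\ \w_t \text{ is shallow}]
\leq \eps^{-k} \Pr[t < \tau < t + k] \,.
\end{equation*}
The right-hand sides sum over $t$ to at most $k \eps^{-k}$. By Markov's
inequality, $\w_t$ fails to be shallow with probability at most
$\Pr[\w_t \cdot \z_t < -d]/\eps$. Therefore,
\begin{equation*}
T \Pr[\tau > T] \leq \sum_{t=1}^T \Pr[\tau > t]
\leq k \eps^{-k} + \frac{\E[M_T(d)]}{\eps} \,.
\end{equation*}
For $d \geq 1$ we have $k \eps^{-k} \leq e^{Cd}$, with $C$ depending only
on $\eps$, $\rho$ and $r$. \qed
\end{proof}

\subsection{Finite dimension}

In finite dimension, a first moment suffices for every distribution. The
proof isolates a subspace on which the data is non-separable in every
direction. A similar decomposition of finite samples is used by
\citet{JiTelgarsky19} in their analysis of logistic regression.

\begin{theorem}
\label{th:finite}
If $N < \infty$ and $\E \|\x\| < \infty$, then
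\begin{equation}
\label{eq:tight}
\lim_{d \to \infty} \limsup_{T \to \infty} \frac{\E[M_T(d)]}{T} = 0,
\end{equation}
and the Perceptron is consistent for $D$.
\end{theorem}
\begin{proof}
Let $L$ be a subspace of minimal dimension among those with negligible
complement; the whole space is one of them. If $L = \{\mat{0}\}$, then
\eqref{eq:tight} is immediate, so assume otherwise. For a unit vector
$\u \in L$, let $F(\u) = \E[(-\u \cdot \z)_+ 1_{\z \in L}]$. If $F(\u)$ were
zero, then by Lemma~\ref{lemma:negligible} the smaller subspace
$L \cap \u^\perp$ would have negligible complement. Thus, $F$ is positive
on the unit sphere of $L$. Since $F$ is continuous and the sphere is
compact, its minimum $c$ is positive.

Fix $B > 0$ and let $\Phi(\v) = \sqrt{B^2 + \|\v\|^2}$. For all $\v$ and
$\z$,
\begin{equation*}
\Phi(\v + \z) - \Phi(\v) \leq \frac{\v \cdot \z}{\Phi(\v)} + h_B(\z),
\qquad h_B(\z) = \min \Big\{ 2\|\z\|, \frac{\|\z\|^2}{2B} \Big\} \,.
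\end{equation*}
The bound with $2\|\z\|$ holds because $\Phi$ is $1$-Lipschitz and
$\|\v\| \leq \Phi(\v)$. The other one holds by concavity of the square
root.

Let $\v_t$ be the orthogonal projection of $\w_t$ on $L$. When
$\z_t \in L$, we have $\w_t \cdot \z_t = \v_t \cdot \z_t$. It follows that,
at every round,
\begin{equation*}
\Phi(\v_{t+1}) - \Phi(\v_t)
\leq - \frac{(-\v_t \cdot \z_t)_+ 1_{\z_t \in L}}{\Phi(\v_t)}
+ h_B(\z_t) + \|\z_t\| 1_{t \in I,\, \z_t \notin L} \,.
\end{equation*}
Taking expectations, summing over $t$, and using \eqref{eq:outside} and
$\Phi(\v_{T+1}) \geq B = \Phi(\v_1)$, we obtain
\begin{equation*}
\frac{c}{\sqrt2} \sum_{t=1}^T \Pr[\|\v_t\| \geq B]
\leq c \sum_{t=1}^T \E \Big[ \frac{\|\v_t\|}{\Phi(\v_t)} \Big]
\leq T \E[h_B(\z)] + o(T) \,.
\end{equation*}
If $\w_t \cdot \z_t < -B^2$, then either round $t$ is an update on a point
outside $L$, or $\|\v_t\| \geq B$, or $\|\z_t\| \geq B$. Hence,
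\begin{equation*}
\limsup_{T \to \infty} \frac{\E[M_T(B^2)]}{T}
\leq \frac{\sqrt2}{c} \E[h_B(\z)] + \Pr[\|\z\| \geq B] \,.
\end{equation*}
By dominated convergence, the right-hand side tends to $0$ as
$B \to \infty$, which proves \eqref{eq:tight}. Consistency follows from
Lemma~\ref{lemma:deep} by letting first $T \to \infty$, then
$d \to \infty$, and finally $\eps \to 0$. \qed
\end{proof}

\subsection{Infinite dimension}

Compactness is essential to Theorem~\ref{th:finite}. Without it, the
critical moment doubles, and the boundary can be located exactly.

\begin{theorem}
\label{th:infinite}
Let $\Hset = \ell_2$ and let $\psi \colon [1, \infty) \to [0, \infty)$ be
non-increasing. The Perceptron is consistent for every $D$ with
$\Pr[\|\x\| > s] = O(\psi(s))$ as $s \to \infty$ if and only if
\begin{equation}
\label{eq:criterion}
\liminf_{S \to \infty} \frac{1}{\log S} \int_1^S s\, \psi(s)\, ds = 0 \,.
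\end{equation}
If \eqref{eq:criterion} fails, there is such a $D$ with $R^* = 0$ for
which, with probability at least $1/2$, $R(\w_t) \geq 1/4$ for all
$t \geq 1$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{lemma:trace},
$M_T(d) \leq \frac{1}{2d} \sum_{t=1}^T \|\x_t\|^2$. Since also
$M_T(d) \leq T$, each term of this sum can be truncated at $2dT$, which
gives
\begin{equation}
\label{eq:deeptrace}
\frac{\E[M_T(d)]}{T} \leq \frac{\E[\min\{\|\x\|^2, 2dT\}]}{2d} \,.
\end{equation}
By \eqref{eq:criterion}, the quantity
$\E[\min\{\|\x\|^2, S^2\}] = \int_0^S 2s \Pr[\|\x\| > s]\, ds$ is
$o(\log S)$ along some sequence $S \to \infty$. Fix $\eps$, let $C$ be as
in Lemma~\ref{lemma:deep}, and take $T = \lfloor S \rfloor$ and
$d = (\log T)/(2C)$. For large $S$ we have $d \geq 1$ and
$2dT \leq S^2$, so \eqref{eq:deeptrace} tends to $0$ along the sequence. So
does $e^{Cd}/T = T^{-1/2}$. Lemma~\ref{lemma:deep} now gives consistency.

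\medskip\noindent
\emph{Necessity.} We will construct one frequent point $\g$ whose score is
a sum of sawtooth processes, each pushed down by its own rare point. By
round $t$, about $\log_2 t$ or more of them are in motion. With suitable
periods, they are then never all near their peaks together.

\medskip\noindent
\emph{Step 1: the scales.} Suppose that \eqref{eq:criterion} fails and let
$\psi_k = \psi(2^{k/2})$. The integral of $s \psi(s)$ over
$[2^{k/2}, 2^{(k+1)/2}]$ is at most $2^{k-1} \psi_k$. After multiplying
$\psi$ by a constant, we may therefore assume that
$\sum_{k=1}^K 2^k \psi_k \geq 6K$ for all large $K$. For $k \geq 1$, let
\begin{equation*}
n_k = \big\lfloor 2^k (\psi_k - \psi_{k+1}) \big\rfloor
+ k\, 1_{2^k \psi_k \geq k} \,.
\end{equation*}
Then $\sum_{k \leq K} n_k \geq K$ for all large $K$. This is clear if
$2^K \psi_K \geq K$. Otherwise, summation by parts gives
\begin{equation*}
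\sum_{k=1}^K 2^k (\psi_k - \psi_{k+1})
\geq \frac12 \sum_{k=1}^K 2^k \psi_k - 2^K \psi_K \geq 2K,
\end{equation*}
and rounding down loses at most $K$.

We also have $\sum_{k \geq K} n_k 2^{-k} \leq 5 \psi_K$ for every $K$.
Indeed, the first terms in the definition of $n_k$ contribute at most
$\psi_K$. If there is a least index $l \geq K$ with $2^l \psi_l \geq l$,
the second terms contribute at most
$\sum_{k \geq l} k 2^{-k} \leq 4 l 2^{-l} \leq 4 \psi_K$, and otherwise they
vanish.

Let $\theta = 512$. Form a sequence $(\beta_j)_{j \geq 1}$ containing $n_k$
copies of $2^{-k}$ for each $k$, and delete finitely many terms so that
$16 \theta \sum_{j \geq 1} \beta_j \leq 1/20$. The two estimates above
become
\begin{equation}
\label{eq:scales}
\big| \{j \geq 1 \colon \beta_j \geq 1/t\} \big| \geq \log_2 t - O(1),
\qquad
\sum_{j \geq 1 \colon \beta_j < s^{-2}} \beta_j \leq 5 \psi(s) \,.
\end{equation}

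\noindent
\emph{Step 2: the distribution.} Define $\beta_0$ by
$16 \theta \sum_{j \geq 0} \beta_j = 3/4$, so that
$16 \theta \beta_0 \geq 7/10$. Let $\alpha_0 = \beta_0$. The numbers
$\alpha_j \in [\beta_j, 2\beta_j]$, $j \geq 1$, and $\Lambda \geq 1$ will
be chosen later. With $(\e_j)_{j \geq 0}$ an orthonormal basis, the support
of $\z$ consists of
\begin{equation*}
\g = \sum_{j \geq 0} \sqrt{\alpha_j}\, \e_j, \qquad
\p_0 = - \frac{\Lambda \e_0}{\sqrt{\alpha_0}}, \qquad
\p_j = - \frac{\e_j}{\sqrt{\alpha_j}} \quad (j \geq 1).
\end{equation*}
The point $\g$ has mass $1/4$ and $\p_j$ has mass $16 \theta \beta_j$. Note
that $\|\g\|^2 < 1$, and that $\Pr[\|\x\| > s] = O(\psi(s))$ by
\eqref{eq:scales}. For $j \geq 1$, the vector
$-\g + 2\e_j/\sqrt{\alpha_j}$ classifies every point other than $\p_j$
correctly. Since $\beta_j \to 0$, this shows that $R^* = 0$.

\medskip\noindent
\emph{Step 3: a pathwise bound on the score of $\g$.} Consider the modified
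algorithm that updates on every draw of $\g$ and treats the points $\p_j$
as the Perceptron does. The two algorithms coincide as long as $\g$ is
misclassified. Let $X_j(t)$ be $\sqrt{\alpha_j}$ times the $j$th coordinate
of the modified weight vector after $t$ rounds. The score of $\g$ is then
$\sum_{j \geq 0} X_j(t)$. A draw of $\g$ increases every $X_j$ by
$\alpha_j$. A draw of $\p_j$ has no effect if $X_j < 0$, and otherwise
decreases $X_j$ by $1$, or by $\Lambda$ if $j = 0$.

Let $\xi_{ij}$ be the indicator that $\p_j$ is drawn at round $i$, let
$G_t$ be the number of draws of $\g$ in the first $t$ rounds, and define
\begin{equation*}
Q_j(t) = \max_{0 \leq l \leq t} \sum_{i = t-l+1}^{t} (2\beta_j - \xi_{ij}),
\qquad
U_j(t) = 2 \beta_j t - \max_{i \leq t} \xi_{ij} \,.
\end{equation*}
The first quantity satisfies the queueing recursion
$Q_j(t) = (Q_j(t-1) + 2\beta_j - \xi_{tj})_+$ of \citet{Lindley52}. By
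induction on $t$, it follows that $X_j(t)_+ \leq Q_j(t)$. For $j \geq 1$,
$X_j(t) - \alpha_j G_t$ is an integer, and so
\begin{equation*}
X_j(t) = 2 X_j(t)_+ - |X_j(t)| \leq 2 Q_j(t) - \dist(\alpha_j G_t, \Zset) \,.
\end{equation*}
We also have $X_j(t) \leq U_j(t)$, because the first draw of $\p_j$ always
causes an update. Let $J_t = \{j \geq 1 \colon \beta_j t \geq 1/4\}$, a
finite set. The score of $\g$ after $t$ rounds is at most
\begin{equation*}
B_t = Q_0(t)
+ \sum_{j \in J_t} \big( 2 Q_j(t) - \dist(\alpha_j G_t, \Zset) \big)
+ \sum_{j \geq 1,\, j \notin J_t} U_j(t) \,.
\end{equation*}
The last series converges absolutely, and $B_t$ does not depend on
$\Lambda$.

\medskip\noindent
\emph{Step 4: exponential moments.} Draw the $\alpha_j$, $j \geq 1$,
uniformly from $[\beta_j, 2\beta_j]$, independently of each other and of
the indicators $\xi_{ij}$. We bound the three kinds of terms in $B_t$.

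First, condition on the indicators and suppose that $G_t \geq t/8$. For
$j \in J_t$, $\alpha_j G_t$ is uniform on an interval of length
$\lambda \geq 1/32$. The integral of $e^{-\theta \dist(\cdot, \Zset)}$ over
a period is at most $2/\theta$. Averaging over $\alpha_j$ thus gives
\begin{equation}
\label{eq:phase}
\E_{\alpha_j} \big[ e^{-\theta \dist(\alpha_j G_t, \Zset)} \big]
\leq \frac{\lceil \lambda \rceil}{\lambda} \cdot \frac{2}{\theta}
\leq \frac18 \,.
\end{equation}

Second, for every $j \geq 0$,
\begin{equation*}
\E \big[ e^{4\theta(2\beta_j - \xi_{ij})} \big]
= e^{8\theta\beta_j} \big( 1 - 16\theta\beta_j (1 - e^{-4\theta}) \big)
\leq 1 \,.
\end{equation*}
The maximal inequality for non-negative supermartingales, applied in the
index $l$, gives $\Pr[Q_j(t) \geq q] \leq e^{-4\theta q}$ for $q \geq 0$.
Integrating this tail yields
\begin{equation}
\label{eq:queue}
\E \big[ e^{\theta Q_j(t)} \big] \leq \E \big[ e^{2\theta Q_j(t)} \big]
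\leq 2 \,.
\end{equation}

Third, let $j \geq 1$ be outside $J_t$ and write $q = 2\beta_j t < 1/2$.
The point $\p_j$ is absent from the first $t$ rounds with probability at
most $e^{-8\theta q}$, so
\begin{equation}
\label{eq:late}
\E \big[ e^{\theta U_j(t)} \big]
\leq e^{\theta (q - 1)} + (1 - e^{-\theta})\, e^{-7\theta q} \leq 1 \,.
\end{equation}
The last inequality holds because the middle expression is convex in $q$,
equals $1$ at $q = 0$, and is less than $1$ at $q = 1/2$.

To combine these bounds, we use the negative association of balls-in-bins
indicators \citep{JoagDevProschan83,DubhashiRanjan98}: if $t$ balls are
placed independently into finitely many bins, $\xi_{ij}$ indicates that
ball $i$ falls in bin $j$, and each $f_j$ is a non-negative non-increasing
function of $(\xi_{ij})_{i \leq t}$, then
$\E[\prod_j f_j] \leq \prod_j \E[f_j]$. Both $Q_j(t)$ and $U_j(t)$ are
non-increasing in $(\xi_{ij})_{i \leq t}$. The inequality applies to any
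finite set of indices $j$, by merging all other outcomes into one bin, and
it passes to our convergent infinite product by Fatou's lemma. We first
average over the $\alpha_j$ using \eqref{eq:phase}, then drop the
condition on $G_t$ and apply \eqref{eq:queue} and \eqref{eq:late}:
\begin{equation*}
\Pr[B_t \geq 0,\ G_t \geq t/8]
\leq \E \big[ e^{\theta B_t} 1_{G_t \geq t/8} \big]
\leq 8^{-|J_t|} \, 2^{|J_t| + 1} \,.
\end{equation*}
This is $O(t^{-2})$ by \eqref{eq:scales}. Hoeffding's inequality gives
$\Pr[G_t < t/8] \leq e^{-t/32}$. Thus,
$\sum_t \Pr[B_t \geq 0] < \infty$.

\medskip\noindent
\emph{Step 5: the parameters.} Choose $t_0$ such that
$\sum_{t > t_0} \Pr[B_t \geq 0] \leq 1/5$. By averaging, there is a fixed
sequence $(\alpha_j)$ for which, with probability at least $4/5$,
$B_t < 0$ for all $t > t_0$. Take this sequence and $\Lambda = t_0 + 1$.

With probability at least $7/10$, the first point drawn is $\p_0$. In that
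case, the score of $\g$ after $t$ rounds is at most
$-\Lambda + t \|\g\|^2$, which is negative for $1 \leq t \leq t_0$. With
probability at least $1/2$ both events occur, and the score of $\g$ is
negative after every round. The modified algorithm then coincides with the
Perceptron forever, and every iterate has error at least $1/4$. \qed
\end{proof}

Taking for $\psi$ the tail of $\|\x\|$ itself, and then $\psi(s) = s^{-2}$,
gives the last entry of the table.

\begin{corollary}
\label{cor:second}
In any dimension, the Perceptron is consistent if $\E \|\x\|^2 < \infty$,
or more generally if $\Pr[\|\x\| > s] = o(s^{-2})$. In $\ell_2$, it is
inconsistent for some distribution with $\Pr[\|\x\| > s] = O(s^{-2})$,
which has finite moments of every order $0 < p < 2$.
\end{corollary}

\subsection{Discussion}

The two critical moments correspond to the two terms on the left of
Lemma~\ref{lemma:trace}. A first moment keeps the norm of the weights
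sublinear, which is all that a surrogate bound needs. Indeed, Corollary~1
of \citet{MohriRostamizadeh13} states that, for $\|\u\| \leq 1$ and
$\rho > 0$,
\begin{equation*}
M_T \leq \sum_{t \in I} \Big( 1 - \frac{\u \cdot \z_t}{\rho} \Big)_+
+ \frac{1}{\rho} \sqrt{\sum_{t \in I} \|\x_t\|^2} \,.
\end{equation*}
With \eqref{eq:sublinear}, this bounds $\E[\inf_t R(\w_t)]$ by the best
expected hinge loss, in any dimension. A second moment bounds the average
depth of the mistakes, and the hinge loss can then be replaced by $R^*$.
Between the two, the replacement is always valid in finite dimension and
can fail in infinite dimension.

The obstruction lies in the update rule. Replacing each non-zero $\x$ by
$\x/\|\x\|$ leaves $R$ unchanged, so by Corollary~\ref{cor:second} the
normalized Perceptron is consistent for every distribution.

Our results are asymptotic, and we have not tried to optimize the rates
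that Lemma~\ref{lemma:deep} provides. The entries of the table equal to one
are sharp on the scale of moments. For them, we do not give an exact tail
criterion like \eqref{eq:criterion}.

\section{Generalization Guarantees}
\label{sec:gen}

A good iterate is useful only if it can be recognized from the sample. The
generalization bounds of \citet{MohriRostamizadeh13} use the selection rule
of \citet{CesaBianchiConconiGentile04}. Fix $\delta \in (0, 1)$. After $T$
rounds, the penalized risk minimizing hypothesis $\h \w_T$ is an iterate
$\w_i$, $1 \leq i \leq T$, that minimizes
\begin{equation*}
P_{i,T} = \frac{1}{T - i + 1} \sum_{t = i}^T 1_{\w_i \cdot \z_t \leq 0}
+ \sqrt{\frac{\log \frac{T(T+1)}{\delta}}{2(T - i + 1)}} \,.
\end{equation*}
The concentration argument behind this rule also identifies the limit of
its error.

\begin{theorem}
\label{th:selection}
For every $D$, $R(\h \w_T) \to \inf_{t \geq 1} R(\w_t)$ almost surely.
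\end{theorem}
\begin{proof}
Fix $\eps > 0$. The vector $\w_i$ is independent of $\z_i, \ldots, \z_T$.
By Hoeffding's inequality,
\begin{equation*}
\Pr[R(\w_i) > P_{i,T} + \eps]
\leq \frac{\delta}{T(T+1)}\, e^{-2(T - i + 1)\eps^2} \,.
\end{equation*}
These bounds are summable over all pairs $i \leq T$. By the Borel--Cantelli
lemma, almost surely $R(\h \w_T) \leq \min_{i \leq T} P_{i,T} + \eps$ for
all large $T$. For each fixed $i$, $P_{i,T} \to R(\w_i)$ almost surely, by
the law of large numbers. Hence,
$\limsup_T R(\h \w_T) \leq \inf_i R(\w_i) + \eps$. Since $\eps$ is
arbitrary and $\h \w_T$ is one of the iterates, the result follows. \qed
\end{proof}

Combining this with the previous sections gives the following.

\begin{corollary}
\label{cor:generalization}
We have $R(\h \w_T) \to R^*$ almost surely in each of the following cases:
\begin{enumerate}
\item $\E \|\x\| < \infty$ and $D$ is separable;
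\item $\E \|\x\| < \infty$ and $N < \infty$;
\item $\psi(s) = \Pr[\|\x\| > s]$ satisfies \eqref{eq:criterion}, as it
does when $\E \|\x\|^2 < \infty$.
\end{enumerate}
For the counterexamples of Theorems~\ref{th:plane} and~\ref{th:infinite},
any rule that selects one of the iterates has error at least $R^* + 1/5$
at all sample sizes, with probability at least $1/2$.
\end{corollary}

\section{Kernel Perceptron algorithm}

The kernel Perceptron \citep{Aizerman64} is the Perceptron run on the
features $K(x, \cdot)$ of a positive definite kernel $K$. We assume that
$K$ is measurable and that its Hilbert space $\Hset_K$ has a countable
orthonormal basis. The squared norm of an instance is then $K(x, x)$, and
$R^* = \inf_{h \in \Hset_K} \Pr[y h(x) \leq 0]$.

By Corollary~\ref{cor:generalization}, the error of the selected hypothesis
converges to $R^*$ whenever $\Pr[K(x, x) > s] = o(1/s)$, and in particular
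whenever $\E[K(x, x)] < \infty$. By Corollary~\ref{cor:second}, $o(1/s)$
cannot be replaced by $O(1/s)$. If $\Hset_K$ is dense among the measurable
functions for convergence in probability, then approximating a
$\{-1, +1\}$-valued Bayes classifier shows that $R^*$ is the Bayes error.
For kernels of finite rank, the weaker condition
$\E \sqrt{K(x, x)} < \infty$ suffices. For example, a polynomial kernel of
degree $q$ on $\Rset^n$ needs only $q$ moments of the inputs, whereas
finiteness of the expected trace of its kernel matrix requires $2q$.

\end{document}
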